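# ON THE VALIDITY OF EXACT LINE SEARCHES IN HAN'S METHOD FOR CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Han stated without proof that the iterates of his minimax method converge to a solution when the continuously differentiable functions involved are convex. We show that this is false and find exactly how much smoothness makes it true. Let the gradients have a concave modulus of continuity $\omega$. With a fixed positive definite matrix, the iterates converge on all solvable convex problems if and only if $\int_0^1\omega(t)^3t^{-2}dt<\infty$. The critical Hölder exponent is therefore $1/3$. With arbitrary bounded and uniformly positive definite matrices, the condition is $\omega(t)=O(t)$. For a single continuously differentiable convex function with a nonempty bounded solution set, multiplying the exact step by any fixed factor in $(0,1)$ gives convergence for all such matrices, with no condition on the modulus.

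AMS Subject Classification: 65K05, 90C25, 90C47, 52A20

Key Words: Minimax, Exact line search, Variable metric method, Convergence of iterates

### SIGNIFICANCE AND EXPLANATION

When a convex problem has many solutions, an algorithm may approach the optimal value while its iterates keep moving. The usual proofs that exclude this need each step to achieve a fixed fraction of the decrease predicted by a linear model. An exact line search need not do so. This work determines when the resulting drift can prevent convergence of Han's method. It also shows that, for one function with a bounded solution set, stopping slightly short of the line minimum removes the drift.

## 1. Introduction

Our subject is the problem

$$\text{minimize}\quad \varphi(x)=\max_{i=1,\dots,m}f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

in which each $f_i$ is convex and continuously differentiable. Han [11] treats it by adapting his method [10] to the program

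$$\text{minimize}\quad\eta\qquad\text{s.t.}\quad f_i(x)\le\eta,\quad i=1,\dots,m, \tag{1.2}$$

with an exact line search over $[0,1]$. For bounded and uniformly positive definite matrices he proves, without convexity, that accumulation points are stationary. He ends by asserting that in the convex case the sequence itself converges to a solution.

Our purpose is to decide when this assertion holds. The answer depends on the modulus of continuity $\omega$ of the gradients.

* With a fixed matrix, it holds for all solvable problems exactly when $\int_0^1\omega(t)^3t^{-2}dt<\infty$. Otherwise it fails even for steepest descent on one function of three variables.
* With Han's assumption on the matrices, it holds for all solvable problems exactly when $\omega(t)=O(t)$. Otherwise it fails for one function of four variables, with matrices that converge to the identity.
* If $m=1$ and the solution set is nonempty and bounded, shortening the exact step by any fixed factor makes it hold without a condition on $\omega$.

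In both counterexamples the solution set is compact and every line search has a unique solution.

Section 2 recalls the method and the earlier work. Sections 3 and 4 prove that the two conditions are sufficient, and Section 5 proves that they are necessary. Shortened steps are treated in Section 6.

## 2. The Method

Given $(x_k,\eta_k)$, let $(d_k,\delta_k)$ solve

$$\min_{(d,\delta)}\ \tfrac12d^TB_kd+\delta\qquad\text{s.t.}\quad f_i(x_k)+\nabla f_i(x_k)^Td\le\eta_k+\delta,\quad i=1,\dots,m. \tag{2.1}$$

Throughout, the matrices are symmetric and

$$\beta I\preceq B_k\preceq\alpha I,\qquad 0<\beta\le\alpha. \tag{2.2}$$

Thus (2.1) has a unique solution [11, Theorem 3.1]. The next point is $(x_{k+1},\eta_{k+1})=(x_k,\eta_k)+\lambda_k(d_k,\delta_k)$, where $\lambda_k\in[0,1]$ minimizes

$$\theta(x,\eta)=\eta+\sum_{i=1}^m\max\{f_i(x)-\eta,0\}$$

along this segment. We write $\theta_k=\theta(x_k,\eta_k)$ and $s_k=x_{k+1}-x_k$, and we denote the optimal value by $\varphi^*$. Note that $\theta(x,\eta)\ge\varphi(x)$. Unmarked norms are Euclidean.

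Suppose that $m=1$, $f=f_1$ and $\eta_k\le f(x_k)$. Then $d_k=-B_k^{-1}\nabla f(x_k)$, and for $0\le\lambda\le1$,

$$\eta_k+\lambda\delta_k\le f(x_k)+\lambda\nabla f(x_k)^Td_k\le f(x_k+\lambda d_k).$$

Hence $\theta=f$ on the segment, and $\eta_{k+1}\le f(x_{k+1})$. In Sections 5 and 6 we take $\eta_0=f(x_0)$, so all searches there are on $f$ itself.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. It is subadditive, $\omega(t)/t$ is nonincreasing, and $\omega^{-1}$ is convex. We write $f\in C^{1,\omega}$ if, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\,\omega(\|x-y\|)\qquad\text{for all }x,y. \tag{2.3}$$

The known results on convergence of the whole sequence do not decide Han's assertion. Fejér-type arguments cover Armijo-type searches [6, 14], and they allow variable matrices whose relative increases are summable [7, 14]. Arguments based on the Kurdyka–Łojasiewicz inequality cover SQP methods on tame problems [4], but smooth convex functions can violate that inequality [3, 5].

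The closest work is that of Bolte and Pauwels [5]. They construct a smooth convex function on the plane for which steepest descent, with an exact search and no bound on the stepsize, does not converge. Han's bound $\lambda_k\le1$ changes the question, as Theorem 3.2 shows. From [5] we take the idea of letting iterates circulate along nearly polygonal level sets.

## 3. Validity with a fixed matrix

We begin with three estimates for one iteration.

**Lemma 3.1.** *The number $\theta_k-\eta_k-\delta_k$ is nonnegative. Denote it by $r_k^2$, with $r_k\ge0$. Then $\beta\|d_k\|^2\le d_k^TB_kd_k\le r_k^2$, and for all $y$,*

$$\varphi(y)\ge\theta_k-r_k^2+d_k^TB_kd_k-d_k^TB_k(y-x_k)\ge\theta_k-r_k^2-\sqrt\alpha\,r_k\|y-x_k\|. \tag{3.1}$$

*If every $f_i$ satisfies (2.3) and $a=\sqrt\beta/(2mL)$, then*

$$\theta_k-\theta_{k+1}\ge\tfrac12\min\{r_k^2,\ \sqrt\beta\,r_k\,\omega^{-1}(ar_k)\}. \tag{3.2}$$

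*Proof.* The multipliers $v_i\ge0$ of (2.1) satisfy $\sum v_i=1$ and $\sum v_i\nabla f_i(x_k)=-B_kd_k$. Complementarity gives

$$\eta_k+\delta_k+d_k^TB_kd_k=\sum v_if_i(x_k)\le\theta_k,$$

which proves the first assertions. To get (3.1), linearize $\sum v_if_i\le\varphi$ at $x_k$ and use $\|B_kd_k\|^2\le\alpha r_k^2$.

By (2.3) and the constraints of (2.1), for $0\le\lambda\le1$,

$$\theta(x_k+\lambda d_k,\eta_k+\lambda\delta_k)\le\theta_k-\lambda r_k^2+mL\lambda\|d_k\|\,\omega(\lambda\|d_k\|).$$

Take the largest $\lambda\le1$ with $\omega(\lambda r_k/\sqrt\beta)\le ar_k$. The last term is then at most $\lambda r_k^2/2$, and (3.2) follows. Q.E.D.

The condition that governs a fixed matrix is

$$\int_0^1\frac{\omega(t)^3}{t^2}\,dt<\infty. \tag{3.3}$$

By Fubini's theorem this integral equals $\int_0^{\omega(1)}3\rho^2\big(1/\omega^{-1}(\rho)-1\big)d\rho$. Since $\omega^{-1}$ is monotone, (3.3) is equivalent to

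$$\sum_{l\ge0}\frac{8^{-l}}{\omega^{-1}(2^{-l})}<\infty. \tag{3.4}$$

**Theorem 3.2.** *Let the $f_i\in C^{1,\omega}$ be convex, let (1.1) have a solution, and assume (2.2) and (3.3). Suppose that $B_k$ is constant or, more generally, that $B_{k+1}\preceq(1+\epsilon_k)B_k$ with $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\{x_k\}$ converges to a solution from every starting point.*

*Proof.* Put $E_k=\theta_k-\varphi^*\ge0$. This sequence is nonincreasing, and $r_k\to0$ by (3.2). We claim that

$$\sum_k\max\{r_k^2-E_k,0\}<\infty. \tag{3.5}$$

For $l\ge1$ let $J_l$ consist of the indices with $E_k<r_k^2$ and $2^{-l}<ar_k\le2^{1-l}$. At the first index of $J_l$ we have $E_k\le4^{1-l}/a^2$. This number therefore bounds the sum of the decreases $\theta_k-\theta_{k+1}$ over $J_l$. By (3.2), with constants independent of $l$,

$$|J_l|\le C\Big(1+\frac{2^{-l}}{\omega^{-1}(2^{-l})}\Big),\qquad \sum_{k\in J_l}r_k^2\le C'\Big(4^{-l}+\frac{8^{-l}}{\omega^{-1}(2^{-l})}\Big).$$

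Only finitely many indices have $ar_k>1$, so (3.4) proves (3.5).

For a solution $x^*$ put $u_k=(x_k-x^*)^TB_k(x_k-x^*)$. By (3.1),

$$d_k^TB_k(x_k-x^*)\le r_k^2-E_k-d_k^TB_kd_k.$$

Since $0\le\lambda_k\le1$, it follows that

$$u_{k+1}\le(1+\epsilon_k)\big(u_k+2\max\{r_k^2-E_k,0\}\big).$$

We finish by the usual quasi-Fejér argument [6, 7]. By (3.5), $\{u_k\}$ converges for every solution $x^*$. In particular $\{x_k\}$ is bounded, and (3.1) gives $E_k\le r_k^2+\sqrt\alpha\,r_k\|x_k-x^*\|\to0$. Every accumulation point is thus a solution. Taking one of them as $x^*$ gives $u_k\to0$. Q.E.D.

## 4. Global convergence with variable matrices

Under (2.2) alone the preceding proof breaks down, and we estimate the length of the path instead. The following lemma will also be needed in Section 6. Its averaging over directions descends from the mean width argument of Manselli and Pucci [12]. See [2, 8, 9, 15] for length bounds on self-contracted curves and their relatives.

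**Lemma 4.1.** *For each $n$ and $0<\varepsilon\le1$ there is a constant $D$ with the following property. Let $y_0,\dots,y_N\in\mathbb R^n$, let $K_N$ be a compact convex set containing $y_N$, and put $K_k=\operatorname{conv}(\{y_k\}\cup K_{k+1})$. Then*

$$\sum_{k<N}\operatorname{dist}(y_k,K_{k+1})\le\varepsilon\sum_{k<N}\|y_{k+1}-y_k\|+D\max_k\operatorname{dist}(y_k,K_N).$$

*Proof.* Let $\sigma_k$ be the support function of $K_k$. For an interval $J=[a,b]$ of indices define

$$h(J)=\sum_{a\le k<b}\operatorname{dist}(y_k,K_{k+1}),\qquad \ell(J)=\sum_{a\le k<b}\|y_{k+1}-y_k\|,$$

$$\rho(J)=\max_{k\in J}\operatorname{dist}(y_k,K_b),\qquad U(J)=\{u:\|u\|=1,\ \sigma_a(u)>\sigma_b(u)\}.$$

Here $\rho(J)$ is the Hausdorff distance between $K_a$ and $K_b$. Both $\rho$ and $U$ increase with the interval. Call $J$ *$(p,\kappa)$-flat* if $U(J)$ lies within distance $\kappa$ of some $p$-dimensional subspace.

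We prove by induction on $p$ that for each $\varepsilon\in(0,1]$ there are $\kappa\in(0,1)$ and $D$, depending only on $p$ and $\varepsilon$, such that $h\le\varepsilon\ell+D\rho$ on every $(p,\kappa)$-flat interval. The case $p=n$ is the lemma. For $p=0$ take $\kappa=1/2$. Then $U(J)$ is empty, so $K_a=K_b$ and $h(J)=0$.

Let $\kappa',D'$ be the constants for $p-1$ and $\varepsilon/3$. Set

$$G=D'+1,\quad \Lambda=\frac{3G}{\varepsilon},\quad t_0=\frac1{2p\Lambda},\quad c=\Big(\frac{t_0\kappa'}8\Big)^p,\quad \kappa=\min\Big\{\frac{\kappa'}2,\frac{c\varepsilon}{24G}\Big\}.$$

Let $I=[i,j]$ be $(p,\kappa)$-flat with subspace $V$, and let $P$ be the orthogonal projection on $V$. Starting from the left, cut $I$ into shortest pieces that are not $(p-1,\kappa')$-flat, followed by a remainder that is. Consecutive pieces share an endpoint.

Deleting the last step of a non-flat piece $J$ makes it flat. Hence $h(J)\le\varepsilon\ell(J)/3+G\rho(J)$. Call a non-flat piece *deep* if $\ell(J)<\Lambda\rho(J)$. Summation gives

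$$h(I)\le\tfrac23\varepsilon\,\ell(I)+G\rho(I)+G\sum_{J\text{ deep}}\rho(J). \tag{4.1}$$

For $v\in V$ with $\|v\|\le2$ define

$$\Psi(K,y;v)=\max_{x\in K}\{v^Tx-2\kappa\|x-y\|\},\qquad\Psi_k(v)=\Psi(K_k,y_k;v).$$

The function $\Psi$ is monotone in $K$, $4$-Lipschitz in $K$ for the Hausdorff distance, and $2\kappa$-Lipschitz in $y$. Therefore, for every piece $J=[a,b]$, including the remainder,

$$\Psi_a(v)-\Psi_b(v)\ge-2\kappa\ell(J),\qquad\text{while}\qquad \Psi_i(v)-\Psi_j(v)\le4\rho(I)+2\kappa\ell(I). \tag{4.2}$$

Now let $J=[a,b]$ be deep, and write $\rho=\rho(J)$. Choose $k\in J$ with $\operatorname{dist}(y_k,K_b)=\rho$. The function $\psi(u)=u^Ty_k-\sigma_b(u)$ is superadditive and positively homogeneous, and $\psi(u_0)=\rho$ for some $u_0\in U(J)$. For any $u\in U(J)$ the value $\sigma_a(u)$ is attained at one of $y_a,\dots,y_{b-1}$, so $\psi(u)\ge-\ell(J)\ge-\Lambda\rho$.

Since $J$ is not $(p-1,\kappa')$-flat, we can choose $u_1,\dots,u_p\in U(J)$ so that each $u_q$ is farther than $\kappa'$ from the span of $Pu_1,\dots,Pu_{q-1}$. Then $Pu_q$ is farther than $\kappa'/2$ from that span. For $u=u_0+\sum_{q=1}^pt_qu_q$ with $0\le t_q\le t_0$, and for $v=Pu$, we have

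$$\psi(u)\ge\rho/2,\qquad\|v\|\le2,\qquad\|u-v\|\le2\kappa.$$

These vectors $v$ fill a parallelepiped of volume at least $(t_0\kappa'/2)^p$, which is at least the fraction $c$ of the ball $\{v\in V:\|v\|\le2\}$. For such $v$ and all $x\in K_b$,

$$v^T(x-y_k)\le-\rho/2+2\kappa\|x-y_k\|.$$

Thus $\Psi(K_b,y_k;v)\le v^Ty_k-\rho/2\le\Psi(K_a,y_k;v)-\rho/2$, and so

$$\Psi_a(v)-\Psi_b(v)\ge\rho/2-2\kappa\ell(J).$$

Average over the ball, sum over the pieces and use (4.2). This gives

$$\frac c2\sum_{J\text{ deep}}\rho(J)\le4\rho(I)+4\kappa\ell(I).$$

Substitution in (4.1) completes the induction, with $D=G+8G/c$. Q.E.D.

**Corollary 4.2.** *Let $L_0\supset L_1\supset\cdots$ be closed convex subsets of $\mathbb R^n$ with a common point. Suppose that $y_k\in L_k$ and $\|y_{k+1}-y_k\|\le A\operatorname{dist}(y_k,L_{k+1})$ for all $k$. Then $\sum\|y_{k+1}-y_k\|<\infty$.*

*Proof.* We may assume that $A\ge1$ and that the common point is $0$. For $a<b\le N$, Lemma 4.1 with $\varepsilon=1/(2A)$ gives

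$$\sum_{a\le k<b}\|y_{k+1}-y_k\|\le2AD\max_{a\le k<b}\operatorname{dist}\big(y_k,\operatorname{conv}\{0,y_b,\dots,y_N\}\big). \tag{4.3}$$

So it suffices to show that the sequence is bounded. Suppose it is not. Put $R_q=(2+2A)^q(1+\|y_0\|)$, and let $k_q$ be the first index with $\|y_k\|\ge R_q$. Since $\|y_{k+1}\|\le(1+A)\|y_k\|$, we have $\|y_{k_q}\|<R_{q+1}/2$.

Fix $Q$ and take $N=k_Q$. For each $q<Q$, (4.3) provides an index $j_q\in[k_q,k_{q+1})$ with

$$\operatorname{dist}\big(y_{j_q},\operatorname{conv}\{0,y_{k_{q+1}},\dots,y_N\}\big)\ge R_{q+1}/(4AD).$$

The points $w_q=y_{j_q}/R_{q+1}$ lie in the unit ball. For $q<q'<Q$ the displayed hull contains $R_{q+1}w_{q'}$, so $\|w_q-w_{q'}\|\ge1/(4AD)$. This is impossible for large $Q$. Q.E.D.

**Theorem 4.3.** *Let the $f_i$ be convex with Lipschitz gradients, let (1.1) have a solution, and assume (2.2). Then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a solution.*

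*Proof.* By (3.2), $\theta_k-\theta_{k+1}\ge\sigma r_k^2$ for some $\sigma>0$, so $r_k\to0$. If some $r_k=0$, then $\theta_k=\varphi^*$ by (3.1), and the iterates stay at the solution $x_k$. Assume therefore that all $r_k>0$.

Let $k_0=0$, and let $k_{q+1}$ be the first $k>k_q$ with $r_k<r_{k_q}/2$. Block $q$ consists of the steps $k_q\le k<k_{q+1}$. Put

$$\rho_q=r_{k_q},\qquad t_q=(\theta_{k_q}-\theta_{k_{q+1}})/\rho_q.$$

Within the block, $\|s_k\|\le r_k/\sqrt\beta\le2r_k^2/(\rho_q\sqrt\beta)$. Its length is therefore at most $Ct_q$, where $C=2/(\sigma\sqrt\beta)$.

Call block $q$ *good* if $t_q\ge2\rho_q$. The remaining blocks have finite total length, because $\rho_{q+1}<\rho_q/2$. Moreover, those of them that follow a good block $q$ satisfy $\sum t_{q'}\le2\rho_q\le t_q$. For a good block, (3.1) shows that

$$\varphi(y)\le\theta_{k_{q+1}}\quad\Longrightarrow\quad\sqrt\alpha\,\|y-x_{k_q}\|\ge t_q-\rho_q\ge t_q/2.$$

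We may assume that there are infinitely many good blocks. If the $j$-th of them starts at index $k$, put $y_j=x_k$ and $L_j=\{\varphi\le\theta_k\}$. The length of the path from $y_j$ to $y_{j+1}$ is at most

$$4C\sqrt\alpha\,\operatorname{dist}(y_j,L_{j+1})\le4C\sqrt\alpha\,\|y_{j+1}-y_j\|.$$

Corollary 4.2 now shows that the whole path has finite length. Its limit is a solution, by (3.1) and $r_k\to0$. Q.E.D.

## 5. Necessity of the conditions

Put $\Phi(x)=\int_0^{\|x\|}\omega(t)\,dt$. This function is convex, grows superlinearly and satisfies $\Phi(2x)\le4\Phi(x)$. It also satisfies (2.3) with $L=3$. Indeed, let $\|x\|\ge\|y\|>0$, with unit vectors $\hat x,\hat y$. Then $\|y\|\,\|\hat x-\hat y\|\le\|x-y\|$, and concavity gives

$$\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\omega(\|x\|)-\omega(\|y\|)+\omega(\|y\|)\|\hat x-\hat y\|\le3\omega(\|x-y\|).$$

The next two lemmas adapt the extension formula of Azagra, Le Gruyer and Mudarra [1].

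**Lemma 5.1.** *Let a finite convex function $F$ be the infimum of functions that satisfy (2.3) with a common $L$. Then $F\in C^{1,\omega}$.*

*Proof.* The inequality $F(x+h)+F(x-h)-2F(x)\le2L\|h\|\omega(\|h\|)$ holds for each of the functions and passes to their infimum. For $g\in\partial F(x)$ it yields

$$0\le F(x+h)-F(x)-g^Th\le2L\|h\|\omega(\|h\|),$$

so $F$ is differentiable. Let $\|h\|=\|y-x\|=t$. Compare this upper bound, taken at the point $y+h$, with

$$F(y+h)\ge F(x)+\nabla F(x)^T(y-x)+\nabla F(y)^Th.$$

We obtain $(\nabla F(y)-\nabla F(x))^Th\le8Lt\,\omega(t)$. Q.E.D.

**Lemma 5.2.** *Let $M>0$ and $H(t)=2t\,\omega^{-1}(t/M)$. Let $(x_k,g_k,V_k)$ be a bounded sequence in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, and put $\ell_k(x)=V_k+g_k^T(x-x_k)$. Suppose that $\inf_{j\ne k}\|g_j-g_k\|>0$ for each $k$, and that*

$$V_j-\ell_k(x_j)\ge H(\|g_j-g_k\|)\qquad\text{for all }j,k. \tag{5.1}$$

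*Then there is a convex $f\in C^{1,\omega}$ with $f(x_k)=V_k$, $\nabla f(x_k)=g_k$, and $f(x)>\ell_k(x)$ for $x\ne x_k$.*

*Proof.* Put $F_j(x)=\ell_j(x)+M\Phi(x-x_j)$, and let $f$ be the convex envelope of $\inf_jF_j$. Thus $f(x)$ is the infimum of $\sum\mu_jF_j(x+h_j)$ over finite convex combinations with $\sum\mu_jh_j=0$.

For $\|g\|=t$ we have $g^Th+M\Phi(h)\ge-t\,\omega^{-1}(t/M)$ for all $h$. Hence (5.1) gives $F_j-\ell_k\ge\frac12H(\|g_j-g_k\|)$ everywhere. For fixed $k$ this is bounded away from zero over $j\ne k$. Also $F_j(x)-\ell_k(x)\ge\frac M8\Phi(x-x_k)$ for large $\|x\|$, uniformly in $j$. So for some $\epsilon>0$ all the $F_j$ lie above the convex function $\ell_k+\epsilon\Phi(\cdot-x_k)$. Consequently

$$\ell_k+\epsilon\Phi(\cdot-x_k)\le f\le\ell_k+M\Phi(\cdot-x_k).$$

These bounds and Lemma 5.1 prove the assertions. Q.E.D.

Both examples use the function $\zeta(z)=\min_{|y|\le1}\Phi(z-y)$ of one variable. It is convex, nonnegative and in $C^{1,\omega}$, and it vanishes exactly on $[-1,1]$.

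**Theorem 5.3.** *Suppose that (3.3) fails. There are a convex $f\in C^{1,\omega}$ on $\mathbb R^3$, with a nonempty compact solution set, and a starting point for which the method with $m=1$ and $B_k=I$ accumulates at every point of a nondegenerate segment. Each $\lambda_k$ lies in $(0,1/2)$ and is the unique minimizer of $f$ on the entire search line.*

*Proof.* We construct two gradient sequences in orthogonal subspaces, each of which overshoots and decreases its function only slightly. When they are interleaved, each step becomes an exact line search for a third function.

*Step 1. The values.* For $l\ge0$ put $N_l=\lceil\min\{4^l,\ 2^{-l}/\omega^{-1}(2^{-l})\}\rceil$. The second entry is at least $1/\omega^{-1}(1)$, and (3.4) fails. Hence, for some $C$,

$$N_l\le4^l,\qquad N_l\le C\,\frac{2^{-l}}{\omega^{-1}(2^{-l})},\qquad\sum_lN_l4^{-l}=\infty. \tag{5.2}$$

Divide the indices $k\ge0$ into consecutive stages, with $4N_l$ indices in stage $l$. Let $16V_k$ fall in equal steps from $4^{-l}$, at the first index of stage $l$, to $4^{-l-1}$, at the first index of the next stage. In stage $l$, then,

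$$V_k-V_{k+1}=\frac{3\cdot4^{-l}}{256N_l}. \tag{5.3}$$

*Step 2. An auxiliary function.* Let $\chi\in C^2(\mathbb R)$ be positive on $(1/2,1)$ and zero elsewhere, with $|\chi''|\le1/100$. For signs $\xi_l=\pm1$ to be chosen, and for $|z|\le2$, define

$$c(\rho)=\sum_{l\ge0}\xi_l4^{-l}\chi(2^l|\rho|),\qquad P(u,z)=\max_{\rho\in\mathbb R}\{\rho u+c(\rho)z-\rho^2/16\}.$$

The function $c$ is even, $c(0)=c'(0)=0$, and $c'$ is $\frac1{100}$-Lipschitz. Thus $|c|$ and $|c-\rho c'|$ are at most $\rho^2/200$. The maximand is strongly concave with modulus $0.105$, and $P$ is continuous. The maximizer $\rho$ satisfies

$$u=\rho/8-c'(\rho)z,\qquad P(u,z)=W(\rho,z):=\rho^2/16+(c(\rho)-\rho c'(\rho))z.$$

For $\rho\ne0$ we have $\partial W/\partial\rho=\rho(1/8-c''(\rho)z)$. So $W$ is even in $\rho$ and strictly increasing in $|\rho|$, and

$$0.105\le u/\rho\le0.145,\qquad0.84\rho^2\le16W(\rho,z)\le1.16\rho^2. \tag{5.4}$$

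Also $16W(2^{-l},z)=4^{-l}$. If $k$ is in stage $l$, the equation $P(u,z)=V_k$ therefore forces $2^{-l-1}<|\rho|\le2^{-l}$. This level curve, and the maximizers along it, depend on no sign other than $\xi_l$.

*Step 3. The drifting sequence.* For even $k$ we construct $(u_k,z_k)$ with $P(u_k,z_k)=V_k$ and $|z_k|\le1$, and we call its maximizer $\rho_k$. Start with $(u_0,z_0)=(1/8,0)$.

Consider $P$ at $(u_k,z_k)-\lambda(\rho_k,c(\rho_k))$. For $\lambda=u_k/\rho_k$ it vanishes. For $\lambda=1/2$, (5.4) shows that the maximizer exceeds $2|\rho_k|$ in absolute value, so $P>V_k$. Hence there is $\lambda_k\in(u_k/\rho_k,1/2)\subset(1/10,1/2)$ with

$$(u_{k+2},z_{k+2})=(u_k,z_k)-\lambda_k(\rho_k,c(\rho_k)),\qquad P(u_{k+2},z_{k+2})=V_{k+2}.$$

The signs of the $\rho_k$ alternate.

The steps that start in stage $l$ all move $z$ in the direction $-\xi_l$, by at most $N_l4^{-l}/200\le1/200$ in total. At least $N_l$ even indices of the stage have $16\cdot4^lV_k\in[7/16,13/16]$. For them (5.4) gives $0.37\le4^l\rho_k^2\le0.97$, so $\chi(2^l|\rho_k|)\ge\chi_0$ for a constant $\chi_0>0$. The total movement is thus at least $\chi_0N_l4^{-l}/10$, and by (5.2) these amounts have an infinite sum.

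By Step 2 we may choose $\xi_l$ after the last point of stage $l-1$ has been constructed. Use the sign $-1$ until such a point has $z>1/2$, then $+1$ until such a point has $z<-1/2$, and so on. Then $|z_k|\le1$ throughout, and $z_k$ accumulates at every point of $[-1/2,1/2]$.

By (5.2) and (5.3),

$$W(\rho_k,z_{k+2})\ge V_k-\rho_k^4/200^2>V_{k+2}=W(\rho_{k+2},z_{k+2}).$$

Hence $|\rho_{k+2}|<|\rho_k|$.

*Step 4. Interleaving.* For odd $k$ choose $w_k$ of alternating signs with $4w_k^2=V_k$, and put $\rho_k=8w_k$. Then $w_{k+2}=w_k-\lambda_k\rho_k$ with $\lambda_k\in(1/8,1/4)$. Define

$$\begin{aligned}x_k&=(u_k,z_k,w_{k+1}),& g_k&=(\rho_k,c(\rho_k),0)&&\text{for even }k,\\ x_k&=(u_{k+1},z_{k+1},w_k),& g_k&=(0,0,\rho_k)&&\text{for odd }k.\end{aligned}$$

Then $x_{k+1}=x_k-\lambda_kg_k$, and vectors $g_k$ of opposite parity are orthogonal. The $g_k$ are distinct and nonzero, with $\|g_k\|\le2^{1-l}$ in stage $l$. Each is therefore isolated from the others.

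We verify (5.1). Here $\ell_k(x)=g_k^Tx-\rho_k^2/16$. If $j$ and $k$ have the same parity, strong concavity of the maximand (with $c=0$ in the odd case) gives

$$V_j-\ell_k(x_j)\ge0.0525(\rho_j-\rho_k)^2\ge\|g_j-g_k\|^2/20.$$

If they have opposite parity, then $\ell_k(x_j)=\ell_k(x_{j+1})$, and so

$$V_j-\ell_k(x_j)\ge V_j-V_{j+1}+\|g_{j+1}-g_k\|^2/20.$$

By convexity of $\omega^{-1}$, (5.2) and (5.3), we can choose $M$ so large that

$$H(2t)\le t^2/20\quad(0\le t\le4),\qquad H(8\cdot2^{-l})\le V_j-V_{j+1}\quad(j\text{ in stage }l,\ l\ge0).$$

The first inequality settles the case of equal parity. For opposite parity use both, together with

$$H(\|g_j-g_k\|)\le H(2\|g_j-g_{j+1}\|)+H(2\|g_{j+1}-g_k\|).$$

*Step 5. Conclusion.* Let $f$ be given by Lemma 5.2. On the line $x_k-\lambda g_k$ the function $\ell_{k+1}$ is constant, so $x_{k+1}$ is the unique minimizer of $f$ there. The method therefore generates $\{x_k\}$. This sequence accumulates at every $(0,z,0)$ with $|z|\le1/2$, and $f$ and $\nabla f$ vanish at these points.

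Finally, add $\zeta(z)$ to $f$. This changes none of the iterates. Every solution now satisfies $|z|\le1$ and $\ell_k\le0$ for $k=0,1,2,3$. These inequalities define a bounded set, because $\rho_0\rho_2<0$ and $\rho_1\rho_3<0$. Q.E.D.

When the matrices vary, any departure from a Lipschitz modulus is enough for failure.

**Theorem 5.4.** *Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $0<\beta<1<\alpha$. There are a convex $f\in C^{1,\omega}$ on $\mathbb R^4$ with a nonempty compact solution set, matrices $B_k\to I$ satisfying (2.2), and a starting point for which the method with $m=1$ accumulates at every point of a nondegenerate segment. Each line search has the unique solution $\lambda_k=1$.*

*Proof.* Choose a nonincreasing positive sequence $a_k\to0$ with $a_{k+1}/a_k\to1$ such that, with $t_k=\omega^{-1}(2a_k)$ and $b_k=2\sqrt{a_kt_k}$,

$$\sum a_k=\infty,\qquad\sum b_k<\infty.$$

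This is possible because $t_k/a_k$, and hence $b_k/a_k$, tends to zero with $a_k$. Explicitly, list the numbers $j^{-2}$ and repeat $j_q^{-2}$ a further $j_q^2$ times, where $j_1<j_2<\cdots$ are so large that the corresponding ratio $b_k/a_k$ is at most $2^{-q}$.

On $\mathbb R^2$ put

$$F(u)=\min_y\{\|y\|_\infty^2+\Phi(u-y)\}.$$

This function is convex, and it is in $C^{1,\omega}$ by Lemma 5.1. Let $e_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$. The vector $2a_ke_k=\nabla\Phi(t_ke_k)$ is a subgradient of $\|\cdot\|_\infty^2$ at $a_k(e_k+e_{k+1})$. Hence

$$\nabla F(u_k)=2a_ke_k\qquad\text{at}\qquad u_k=(a_k+t_k)e_k+a_ke_{k+1}.$$

Put $w_k=\sum_{j\ge k}b_j$. Let $h$ be the even function with $h(0)=0$ and $h'(w_k)=b_k$, whose derivative is affine between consecutive $w_k$ and constant beyond $w_0$. The derivative is nondecreasing, bounded and $1$-Lipschitz, so $h$ is convex and in $C^{1,\omega}$.

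Since $\sum a_k=\infty$, we can choose $z_k\in[-1,1]$ with $z_{k+1}-z_k=o(a_k)$, accumulating at every point of $[-1/2,1/2]$. Define

$$f(u,w,z)=F(u)+h(w)+\zeta(z),\qquad x_k=(u_k,w_k,z_k).$$

The solution set is the segment $u=0$, $w=0$, $|z|\le1$. We have $g_k:=\nabla f(x_k)=(2a_ke_k,b_k,0)$ and

$$u_{k+1}-u_k=-(a_k+a_{k+1}+t_k)e_k+(a_{k+1}-a_k+t_{k+1})e_{k+1}.$$

It follows that

$$s_k=-g_k+o(\|g_k\|),\qquad g_{k+1}^Ts_k\le2a_{k+1}t_{k+1}-b_kb_{k+1}<0.$$

By the second relation, $f$ decreases strictly along the segment from $x_k$ to $x_{k+1}$.

With $p=s_k/\|s_k\|$ and $q=-(g_k+s_k)/\|s_k\|$, put

$$B_k=I+qp^T+pq^T-(q^Tp)pp^T.$$

Then $B_ks_k=-g_k$ and $\|B_k-I\|\le3\|q\|\to0$. After discarding finitely many indices, (2.2) holds, $d_k=s_k$ and $\lambda_k=1$. Q.E.D.

Since $\omega(t)/t$ is monotone, Theorems 3.2, 4.3, 5.3 and 5.4 cover every modulus.

**Corollary 5.5.** *Fix a modulus $\omega$. Consider all solvable problems (1.1) with convex $f_i\in C^{1,\omega}$ and arbitrary $m$, and all starting points.*

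*(a) For each $n\ge3$, the method with a fixed positive definite matrix always converges to a solution if and only if (3.3) holds. For $\omega(t)=t^\nu$ this means $\nu>1/3$.*

*(b) For each $n\ge4$, the method always converges to a solution, for all bounded and uniformly positive definite sequences of symmetric matrices, if and only if $\omega(t)=O(t)$ as $t\downarrow0$.*

## 6. Global convergence with shortened steps

We now replace $\lambda_k$ by $\tau\lambda_k$, where $0<\tau<1$. Relaxation of this kind is classical; see [13] for quadratics. It does not restore sufficient decrease, because a convex function can fall briefly along a line and then stay almost constant. It does, however, put the new point well inside a chord of the old level set. Repeated steps of this kind reach nearly flat parts of the boundary of ever higher dimension, and the next lemma measures that progress.

Let $K\subset\mathbb R^n$ be compact and convex, and let $1/2\le\tau<1$ and $0<\gamma\le1$. A step from $x\in K$ to $x'$ is *admissible* if $x'=x+\tau(p-x)$ for some $p\in K$, and some unit vector $u$ satisfies

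$$u^T(y-x)\le0\quad(y\in K),\qquad u^T(x'-x)\le-\gamma\|x'-x\|.$$

**Lemma 6.1.** *There are a constant $M=M(n,\tau,\gamma)\ge1$ and a function $Q(K,x)\ge0$, defined for $x\in K$, such that $Q(\{x\},x)=0$, $Q$ is $M$-Lipschitz in $K$ for the Hausdorff distance, and every admissible step satisfies*

$$Q(K,x')\ge Q(K,x)+\|x'-x\|.$$

*Proof.* For $j=1,\dots,n$ put $\kappa_j=(\gamma/6)^{n+1-j}$ and

$$q_j(K,x)=\max_{E,\ R\ge0}\Big\{\kappa_jR-\max_{w\in E,\ \|w\|\le R}\operatorname{dist}(x+w,K)\Big\},$$

where $E$ runs over the $j$-dimensional subspaces. The maximum exists because $\kappa_j<1$. The function $q_j$ is nonnegative, vanishes when $K=\{x\}$, and is $1$-Lipschitz in each argument.

Consider an admissible step of length $s>0$ and unit direction $e$. Put $\mu=1-\tau$ and $b=\kappa_1\mu/2$. The points $x'\pm\mu se$ lie in $K$, so $q_1(K,x')\ge bs$. We claim that, for $0<c\le1$,

$$q_j(K,x)\ge cs\quad\Longrightarrow\quad j<n\ \text{ and }\ q_{j+1}(K,x')\ge bcs. \tag{6.1}$$

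Let $E,R$ attain $q_j(K,x)$. Then $R\ge cs$, and convexity of the distance gives

$$u^Tw\le\operatorname{dist}(x+w,K)\le\kappa_j\|w\|\qquad(w\in E,\ \|w\|\le R). \tag{6.2}$$

The projection of $u$ on $E$ thus has norm at most $\kappa_j\le\gamma/2$. As $|u^Te|\ge\gamma$, we get $\operatorname{dist}(e,E)\ge\gamma/2$. In particular $j<n$.

Put $R'=\mu\gamma cs/6$. A vector of norm at most $R'$ in $E+\mathbb Re$ has the form $w+te$, with $w\in E$, $|t|\le2R'/\gamma$ and $\|w\|\le3R'/\gamma$. We have

$$x'+w+te=\tfrac12(x'+2te)+\tfrac\tau2\,p+\tfrac\mu2(x+2w/\mu).$$

The first two points of this convex combination lie in $K$, and $\|2w/\mu\|\le cs\le R$. By (6.2) the combination is within distance $\kappa_j\|w\|\le\kappa_{j+1}R'/2$ of $K$. Hence $q_{j+1}(K,x')\ge\kappa_{j+1}R'/2\ge bcs$, which proves (6.1).

Now put

$$M_0=1,\qquad M_{j+1}=(n+1)M_j^2/b,\qquad Q=\sum_{j=1}^nM_jq_j,\qquad M=\sum_{j=1}^nM_j.$$

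Let $j$ be the largest index with $q_j(K,x)\ge s/M_j$, or $j=0$ if there is none. Then $j<n$ and $q_{j+1}(K,x')\ge bs/M_j$. Each term of $Q$ with index at most $j$ decreases by at most $M_js$. Each later term is smaller than $s$ before the step and nonnegative after it. Therefore

$$Q(K,x')-Q(K,x)\ge(bM_{j+1}/M_j-nM_j)s\ge s.$$

Q.E.D.

**Theorem 6.2.** *Let $f$ be differentiable on $\mathbb R^n$ with convex sublevel sets, and let $0<\tau<1$ and $0<\gamma\le1$. Suppose that, for $k<N$, $\nabla f(x_k)\ne0$ and*

$$\nabla f(x_k)^Ts_k\le-\gamma\|\nabla f(x_k)\|\,\|s_k\|,\qquad f(x_k+s_k/\tau)\le f(x_k).$$

*Then $\sum_{k<N}\|s_k\|\le C\operatorname{diam}\{x_0,\dots,x_N\}$, where $C$ depends only on $n,\tau,\gamma$.*

*Proof.* Increasing $\tau$ preserves the hypothesis, so we may assume $\tau\ge1/2$. Put

$$p_k=x_k+s_k/\tau,\qquad K_N=\{x_N\},\qquad K_k=\operatorname{conv}(\{x_k,p_k\}\cup K_{k+1}).$$

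The values $f(x_k)$ do not increase, so $K_k\subset\{f\le f(x_k)\}$. Step $k$ is thus admissible in $K_k$, with $u$ the normalized gradient. If $h_k$ is the Hausdorff distance between $K_k$ and $K_{k+1}$, Lemma 6.1 gives

$$\|s_k\|\le Q(K_{k+1},x_{k+1})-Q(K_k,x_k)+Mh_k.$$

Hence $\ell:=\sum_{k<N}\|s_k\|\le M\sum_{k<N}h_k$.

Apply Lemma 4.1, with $\varepsilon=1/(6M)$, to the sequence $x_0,p_0,x_1,p_1,\dots,x_N$. Its length is at most $3\ell$. Its points lie within $2\operatorname{diam}\{x_0,\dots,x_N\}$ of $x_N$. Each $h_k$ is at most the sum of the two distances that belong to $x_k$ and $p_k$ in that lemma. We obtain

$$\ell\le\ell/2+2MD\operatorname{diam}\{x_0,\dots,x_N\}.$$

Q.E.D.

**Corollary 6.3.** *Let $f$ be convex and continuously differentiable, with a nonempty bounded set of minimizers. Assume (2.2) and fix $0<\tau<1$. Let*

$$d_k=-B_k^{-1}\nabla f(x_k),\qquad x_{k+1}=x_k+\tau\lambda_kd_k,$$

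*where $\lambda_k$ minimizes $f(x_k+\lambda d_k)$ over $[0,1]$ or over $[0,\infty)$. Then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a minimizer.*

*Proof.* If some gradient vanishes, the iterates stay at a minimizer. Otherwise Theorem 6.2 applies with $\gamma=\beta/\alpha$. The sublevel sets of $f$ are bounded, so the length is finite and $x_k\to\bar x$ for some $\bar x$.

Suppose that $\nabla f(\bar x)\ne0$. A subsequence of $\{d_k\}$ tends to a descent direction $\bar d$, and $f(\bar x+\bar\lambda\bar d)<f(\bar x)$ for some $\bar\lambda\in(0,1]$. By convexity,

$$f(x_k)-f(x_{k+1})\ge\tau\big(f(x_k)-f(x_k+\bar\lambda d_k)\big).$$

Along the subsequence the right side has a positive limit, while the left side tends to zero. This is a contradiction. Q.E.D.

Thus the failures in Theorems 5.3 and 5.4, and that of exact steepest descent in [5], all disappear when the step is shortened by any fixed factor. Corollary 6.3 concerns a single function. Whether shortening the step on $\theta$ suffices when $m>1$ is not settled here.
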